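\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ind}{\mathrel{\bot}}
\newcommand{\fmodels}{\models_{\rm fin}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\suc}{\mathrm{suc}}
\newcommand{\id}{\mathrm{id}}

\begin{document}
\begin{frontmatter}

\title{A Dichotomy for Functional Dependencies with a Fixed Set of Independence Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine exactly which sets of independence atoms can be combined with arbitrary functional dependencies without losing decidability. Fix a finite set $\Delta$ of independence atoms, and let the input supply functional dependencies, possibly over further attributes. Call $\Delta$ hierarchical if, apart from making some attributes constant, it says precisely that incomparable sets of nodes in a rooted forest are independent. For hierarchical $\Delta$, finite and unrestricted implication coincide and are decidable in polynomial time. For every other $\Delta$ both are undecidable, already for binary functional dependencies. In particular, the two atoms $A\ind B$ and $C\ind B$ suffice for undecidability. When the conclusion is a functional dependency, the dichotomy also holds for discrete probability distributions. If the input may also contain unary inclusion dependencies, we obtain a trichotomy. Here the single atom $A\ind B$ makes finite implication undecidable, while unrestricted implication remains in polynomial time.
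\end{abstract}

\end{frontmatter}

\section{Introduction}

Data dependencies say which instances of a database schema are meaningful, and a database system can exploit them only as far as it can compute their consequences. The basic question about a class of dependencies is therefore its implication problem: does every relation that satisfies the premises also satisfy the conclusion? The finite version asks this of finite relations, and the unrestricted version of all relations.

We consider three kinds of dependencies, which we illustrate on a hospital roster. The functional dependency (FD) $\textit{nurse},\textit{day}\to\textit{ward}$ says that a nurse works in only one ward per day. The unary inclusion dependency (UIND) $\textit{mentor}\subseteq\textit{nurse}$ says that mentors are nurses. The independence atom (IA) $\textit{nurse}\ind\textit{day}$ says that each listed nurse works on each listed day.

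Implication is decidable in polynomial time for FDs \cite{BB79} and for IAs \cite{GPP91,KLV13}. It is undecidable for FDs with inclusion dependencies of arbitrary arity \cite{CV85,Mit83}. For FDs with UINDs, Cosmadakis, Kanellakis and Vardi showed that the finite and unrestricted problems differ and that both are tractable \cite{CKV90}. Hannula, Kontinen and Link \cite{HKL21} proved the same for unary FDs with UINDs and IAs. For general FDs with IAs they gave sufficient conditions for non-interaction, and they left decidability open in both the finite and the unrestricted case.

Undecidability is known for several neighbouring problems. Herrmann proved it for embedded multivalued dependencies \cite{Her95}. Li \cite{Li23} and K\"uhne and Yashfe \cite{KY22} proved it for probabilistic conditional independence. The closest result is a later theorem of Li \cite{Li24}: probabilistic implication is undecidable for FDs together with two statements of mutual independence. In these reductions the independence assumptions depend on the instance. They therefore do not tell us which assumptions are harmless. This article gives a complete answer to that question, summarized in Table~\ref{tab:results}.

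\begin{table}[t]
\centering
\caption{Implication for a fixed finite set $\Delta$ of IAs. Here P means polynomial time, and $\Delta$ is trivial if it only makes attributes constant. For FD and UIND conclusions the first row is known \cite{BB79,CKV90}.}
\label{tab:results}
\small
\begin{tabular}{lllll}
\toprule
& \multicolumn{2}{c}{FD+$\Delta$} & \multicolumn{2}{c}{FD+UIND+$\Delta$}\\
$\Delta$ & unrestricted & finite & unrestricted & finite\\
\midrule
trivial & P & P & P & P\\
hierarchical, not trivial & P & P & P & undecidable\\
not hierarchical & undecidable & undecidable & undecidable & undecidable\\
\bottomrule
\end{tabular}
\end{table}

Throughout, $\Delta$ is a fixed finite set of IAs, and the input dependencies may use attributes that do not occur in $\Delta$. Our contributions are as follows.
\begin{enumerate}
\item We prove a dichotomy for FD+$\Delta$ (Theorem~\ref{thm:dichotomy}). If $\Delta$ is \emph{hierarchical}, that is, described by a rooted forest, then finite and unrestricted implication coincide and are tractable. Otherwise both are undecidable, even if every FD has at most two attributes on its left side. One can test in polynomial time which case applies.
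\item It follows that both problems left open in \cite{HKL21} are undecidable with only the two atoms $A\ind B$ and $C\ind B$ (Corollary~\ref{cor:two}). Neither the number of atoms nor the arity of the FDs can be lowered.
\item For FD conclusions, the same dichotomy holds for discrete probability distributions (Corollary~\ref{cor:prob}). Thus the mutual independence statements of \cite{Li24} can be replaced by two pairwise independences among three variables.
\item We prove a trichotomy for FD+UIND+$\Delta$ (Theorem~\ref{thm:trichotomy}). FDs with one unary IA and one UIND already have an undecidable finite implication problem, although their unrestricted implication problem is tractable.
\end{enumerate}

The tractable side is a chase argument, and the main work is on the other side. A fixed pair of atoms offers very little structure, and the counterexamples must also satisfy all the remaining atoms of $\Delta$. We show that every non-hierarchical set forces two coloured paths of tuples, which may close up into cycles. We then show that FDs alone can run an arbitrary computation along these paths.

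\textbf{Organization.} Section~\ref{sec:examples} gives examples and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:hier} studies hierarchical sets. Section~\ref{sec:paths} develops the simulation on two paths. The dichotomy is proved in Section~\ref{sec:fd} and the trichotomy in Section~\ref{sec:uind}. Section~\ref{sec:conclusion} concludes.

\section{Motivating Examples}\label{sec:examples}

\subsection{Two roster policies}

Suppose that every nurse works every day and that every ward is staffed every day. This is the set $\{\textit{nurse}\ind\textit{day},\ \textit{ward}\ind\textit{day}\}$. We will see that no algorithm decides implication of FDs under these two assumptions. Now suppose instead that the same assignment of nurses to wards is used every day. This stronger policy is the single atom $\textit{nurse},\textit{ward}\ind\textit{day}$, and under it reasoning about FDs is tractable. Adding independence can thus restore decidability.

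\subsection{Independence by counting}

Consider the dependencies
\[
\textit{nurse}\ind\textit{day},\qquad \textit{mentor},\textit{day}\to\textit{nurse},\qquad \textit{mentor}\subseteq\textit{nurse}.
\]
Each day needs at least as many mentors as there are nurses. In a finite roster every nurse is therefore a mentor on every day, and $\textit{mentor}\ind\textit{day}$ follows. This fails for infinite rosters: take the natural numbers as nurses, and give nurse $i$ the mentor $i+j$ on day $j\in\{1,2\}$. So in the finite case one UIND can supply the second atom of the previous example.

\section{Preliminaries}\label{sec:prelim}

A \emph{schema} $R$ is a finite set of attributes. A \emph{relation} $r$ over $R$ is a non-empty, possibly infinite set of tuples over $R$. We work with a single relation and do not bound the domains. We write $XY$ for the union of attribute sets, and $t(X)$ and $r(X)$ for projections. The relation $r$ satisfies
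\begin{itemize}
\item the FD $X\to Y$ if any two tuples that agree on $X$ agree on $Y$;
\item the IA $X\ind Y$ if for all $t,t'\in r$ some $t''\in r$ agrees with $t$ on $X$ and with $t'$ on $Y$;
\item the UIND $A\subseteq B$ if every value in column $A$ occurs in column $B$.
\end{itemize}
The sides of an IA may overlap, and $A\ind A$ says that $A$ is constant. An FD $X\to A$ is \emph{unary} if $|X|\le1$ and \emph{binary} if $|X|\le 2$. An IA is unary if both sides are single attributes. We write $\models$ and $\fmodels$ for unrestricted and finite implication.

Fix a finite set $\Delta$ of IAs over a schema $R_0$. An instance of \emph{FD+$\Delta$} consists of a schema $R\supseteq R_0$, a finite set $\Sigma$ of FDs over $R$, and an FD or IA $\sigma$ over $R$. It asks whether $\Delta\cup\Sigma$ implies $\sigma$. In \emph{FD+UIND+$\Delta$}, the set $\Sigma\cup\{\sigma\}$ consists of FDs and UINDs.

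\textbf{Rules.} As in the partition semantics of \cite{CKS86}, we identify an attribute with the equivalence relation of agreeing on it. Equivalence relations on a set are ordered by inclusion, written $\le$. Their meet $\wedge$ is intersection, and their join $\vee$ is the transitive closure of the union. Thus $AB\to C$ says that $A\wedge B\le C$. A \emph{term} is built from attributes by $\wedge$ and $\vee$, so its value is monotone in each attribute. A \emph{rule} is an inequality $e\le P$, where $e$ is a term and $P$ is an attribute.

\begin{lemma}\label{lem:rules}
From a finite set $\Phi$ of rules one can compute a set $\Sigma$ of binary FDs, using additional attributes, with the following properties. Every relation that satisfies $\Sigma$ satisfies $\Phi$. Every relation that satisfies $\Phi$ can be given the additional columns, without adding tuples, so that it satisfies $\Sigma$.
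\end{lemma}
\begin{proof}
Take a new attribute $N_e$ for each compound subterm $e$, and let $N_P=P$ for attributes $P$. Use the FDs $N_eN_{e'}\to N_{e\wedge e'}$ for meets, $N_e\to N_{e\vee e'}$ and $N_{e'}\to N_{e\vee e'}$ for joins, and $N_e\to P$ for each rule $e\le P$. By induction these FDs give $e\le N_e$, and hence the rules. Conversely, if the rules hold, let the $N_e$-value of a tuple be its $e$-class.
\end{proof}

\textbf{Queue machines.} A \emph{queue machine} has a finite alphabet and finitely many states. Among them are an initial state and two halting states, $\mathrm{acc}$ and $\mathrm{rej}$. For each non-halting state $s$ and letter $a$ it has one transition $(s,a)\mapsto(s',w)$, where $w$ is a \emph{non-empty} word. The transition removes $a$ from the front of the queue, appends $w$, and enters $s'$. Initially the queue holds one designated letter.

Such machines simulate Turing machines in the usual way. Let $g(a,b,c)$ be the next content of a tape cell that holds $b$ and has neighbours $a$ and $c$, where the scanned cell also records the state. The first step writes the initial configuration followed by a marker $\#$. After that the machine remembers the last two letters $a,b$ it has read, initially two blanks $\square$. On reading $c\ne\#$ it appends $g(a,b,c)$. On reading $\#$ it appends $g(a,b,\square)\,g(b,\square,\square)\,\#$ and resets its memory. It accepts or rejects when it reads a cell recording the corresponding state. Hence the accepting and the rejecting queue machines are \emph{recursively inseparable}: no decidable set contains all of the former and none of the latter.

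\section{Hierarchical Sets of Independence Atoms}\label{sec:hier}

In this section we define the tractable sets, find two obstructions that account for all other sets, and give the decision procedure. Two nodes of a rooted forest are \emph{comparable} if they are equal or one is an ancestor of the other.

\begin{definition}
Let $\T$ be a rooted forest whose nodes form a subset of $R_0$. The set $\Delta_\T$ consists of the atoms $A\ind A$ for all $A\in R_0$ outside $\T$, and of the atoms $X\ind Y$ for all sets of nodes $X,Y$ such that no node of $X$ is comparable to a node of $Y$. We call $\Delta$ \emph{hierarchical} if it has the same models as some $\Delta_\T$.
\end{definition}

A single atom $X\ind Y$ is hierarchical: place a chain on $X\setminus Y$ and a chain on $Y\setminus X$ side by side below a chain on $R_0\setminus XY$. Mutual independence of several attributes is hierarchical as well.

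\subsection{Obstructions}

Let $V$ be the set of attributes of $R_0$ that do not occur on both sides of any atom of $\Delta$. The attributes in $R_0\setminus V$ are constant in every model of $\Delta$. A non-empty set $U\subseteq V$ is \emph{decomposable} if for some atom $X\ind Y$ of $\Delta$ it is contained in $XY$ and meets both $X$ and $Y$. Otherwise it is \emph{indecomposable}. Describing independence through such sets goes back to Mat\'u\v{s} \cite{Mat94}.

Let $G$ be the graph on $V$ whose edges are the indecomposable pairs. For $A\in V$, two tuples that differ exactly on $A$ form a model of $\Delta$. For an edge $AB$, so do two tuples that differ exactly on $A$ and $B$. Hence $A\in V$ if and only if $\Delta\not\models A\ind A$, and distinct $A,B\in V$ are adjacent if and only if $\Delta\not\models A\ind B$. In particular, if $\Delta$ is equivalent to $\Delta_\T$, then $G$ is the comparability graph of $\T$.

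\begin{lemma}\label{lem:decompose}
Let $X,Y\subseteq V$ be disjoint. If no indecomposable subset of $XY$ meets both $X$ and $Y$, then $\Delta\models X\ind Y$.
\end{lemma}
\begin{proof}
Let $r\models\Delta$. A decomposable set $U$ has a partition into non-empty sets $U_1,U_2$ with $r(U)=r(U_1)\times r(U_2)$. Repeating this step, we write $r(XY)$ as a product of projections on indecomposable sets. Each of these sets lies within $X$ or within $Y$.
\end{proof}

\begin{lemma}\label{lem:obstruction}
If $\Delta$ is not hierarchical, then it has one of the following \emph{obstructions}.
\begin{enumerate}
\item[\rm(I)] There are an indecomposable set $W$ and distinct $A,C\in W$ such that $W\setminus\{A\}$ and $W\setminus\{C\}$ are both decomposable.
\item[\rm(II)] The graph $G$ has an induced cycle on four vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that neither occurs. We first show that a non-empty $U\subseteq V$ is indecomposable if and only if the induced graph $G[U]$ is connected. No edge joins the two sides of an atom, so a decomposable set induces a disconnected graph. For the converse, let $W$ be a minimal indecomposable set with $G[W]$ disconnected. Then $|W|\ge3$. If some component of $G[W]$ has two vertices, call them $A$ and $C$. Otherwise let $A,C$ be any two vertices of $W$. Deleting either one leaves a disconnected graph, and hence, by minimality, a decomposable set. This is obstruction (I).

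It follows that $G$ has no induced path on four vertices, since its two inner vertices would give (I). By Wolk's theorem \cite{Wol65}, a finite graph with no induced path or cycle on four vertices is the comparability graph of a rooted forest. Let $\T$ be such a forest for $G$.

The restriction to $V$ of each atom of $\Delta$ belongs to $\Delta_\T$. As $\Delta_\T$ makes the other attributes constant, it implies $\Delta$. Conversely, let $X,Y\subseteq V$ with $X\ind Y$ in $\Delta_\T$. No edge joins $X$ and $Y$, so every indecomposable subset of $XY$ lies on one side. Lemma~\ref{lem:decompose} gives $\Delta\models X\ind Y$. Thus $\Delta$ is equivalent to $\Delta_\T$.
\end{proof}

\begin{lemma}\label{lem:recognize}
Whether a given set of IAs is hierarchical is decidable in polynomial time.
\end{lemma}
\begin{proof}
Compute $G$. Search for a forest $\T$ with comparability graph $G$ by choosing in each component a vertex adjacent to all the others, making it a root, and recursing on the rest. If this fails, $\Delta$ is not hierarchical. Otherwise $\Delta_\T$ depends only on $G$ and implies $\Delta$, and it remains to test the converse.

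For each node, take the atom stating that its subtree is independent of the union of the subtrees of its siblings. Roots count as siblings. These atoms belong to $\Delta_\T$. With respect to them, a set of nodes is decomposable unless one of its members is an ancestor of all the others. By Lemma~\ref{lem:decompose} they imply all atoms of $\Delta_\T$ over $V$. So it suffices to test whether $\Delta$ implies these $|V|$ atoms, which takes polynomial time \cite{GPP91,KLV13}.
\end{proof}

\subsection{Deciding implication}

\begin{theorem}\label{thm:tractable}
Let $\Delta$ be equivalent to $\Delta_\T$, where $\T$ has $\ell$ leaves. Then finite and unrestricted implication coincide for FD+$\Delta$, and they are decidable in time polynomial in $2^\ell$ and the size of the input.
\end{theorem}
\begin{proof}
We may assume $\ell\ge1$, since a forest consisting of one new attribute imposes no condition. Let $\Lambda$ be the set of leaves. For a node $A$, let $D_A$ be its subtree and $\Lambda_A=\Lambda\cap D_A$. Let $\mathbf0$ and $\mathbf1$ be the constant vectors of the cube $\{0,1\}^\Lambda$.

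Given $\Sigma$ and $\sigma$, compute the least family $(\theta_A)_{A\in R}$ of equivalence relations on the cube that satisfies the following conditions, where $\theta_X=\bigwedge_{A\in X}\theta_A$.
\begin{enumerate}
\item For a node $A$, vectors that agree on $\Lambda_A$ are $\theta_A$-related. For $A\in R_0$ outside $\T$, all vectors are $\theta_A$-related.
\item $\theta_X\le\theta_Y$ for every $X\to Y$ in $\Sigma$.
\item If $\sigma$ is $X\to Y$, then $\mathbf0\mathrel{\theta_X}\mathbf1$.
\end{enumerate}
This takes at most $|R|2^\ell$ merges of classes. If $\sigma$ is $X\to Y$, accept when $\mathbf0\mathrel{\theta_Y}\mathbf1$. If $\sigma$ is $X\ind Y$, accept when some vector $x$ has $x\mathrel{\theta_X}\mathbf0$ and $x\mathrel{\theta_Y}\mathbf1$.

Suppose that we do not accept. Associate with each vector the tuple of its $\theta_A$-classes. The resulting finite relation satisfies $\Sigma$ and violates $\sigma$. It satisfies $\Delta_\T$, because the value of a node $A$ depends only on the coordinates in $\Lambda_A$, and incomparable nodes have disjoint sets of leaves.

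Suppose that we accept. Let $r\models\Delta\cup\Sigma$ and $t_0,t_1\in r$, where $t_0$ and $t_1$ agree on the left side of $\sigma$ if $\sigma$ is an FD. We define maps $h_A\colon\{0,1\}^{\Lambda_A}\to r(D_A)$ from the leaves upwards. The constant vectors are sent to $t_0(D_A)$ and $t_1(D_A)$. For any other vector $x$, consider the tuples $h_B(x|_{\Lambda_B})$ for the children $B$ of $A$. The subtrees of the children are mutually independent, so these tuples have a common extension in $r(D_A)$. Let $h_A(x)$ be one.

Applying the same step to the roots gives $h\colon\{0,1\}^\Lambda\to r$ such that $h(\mathbf0)=t_0$, $h(\mathbf1)=t_1$, and for each node $A$ the value $h(x)(A)$ depends only on $x|_{\Lambda_A}$. The equivalence relations given by $h(x)(A)=h(y)(A)$ satisfy conditions 1--3, so they contain the $\theta_A$. Hence $\sigma$ holds for the pair $t_0,t_1$.
\end{proof}

\section{Functional Dependencies on Two Paths}\label{sec:paths}

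In this section we show that rules can simulate a queue machine on a very simple structure. Deriving many partitions from a few zigzag partitions is an idea familiar from the generation of partition lattices \cite{Zad86}. We describe an equivalence relation by listing its classes with more than one element.

\begin{definition}
Let $d\in\{2,4\}$, and let $n\ge8$ be a multiple of $4$ or $n=\infty$, with $\Z_\infty=\Z$. The structure $\PP^d_n$ has the elements $p_m$ and $q_m$ for $m\in\Z_n$, and four equivalence relations:
\begin{itemize}
\item $\alpha$ has the classes $\{p_m,p_{m+1}\}$ and $\{q_m,q_{m+1}\}$ for even $m$;
\item $\gamma$ has the classes $\{p_m,p_{m+1}\}$ and $\{q_m,q_{m+1}\}$ for odd $m$;
\item $\varepsilon$ has the class $\{p_0,q_0\}$;
\item $\kappa=\kappa_d$ relates elements of equal colour, where $p_m$ has colour $m \bmod d$ and $q_m$ has colour $(m+d/2)\bmod d$.
\end{itemize}
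\end{definition}
\[
\begin{array}{ccccccccccc}
\cdots&p_{-1}&\overset{\gamma}{\longleftrightarrow}&p_0&\overset{\alpha}{\longleftrightarrow}&p_1&\overset{\gamma}{\longleftrightarrow}&p_2&\overset{\alpha}{\longleftrightarrow}&p_3&\cdots\\
&&&\updownarrow{\scriptstyle\varepsilon}\\
\cdots&q_{-1}&\overset{\gamma}{\longleftrightarrow}&q_0&\overset{\alpha}{\longleftrightarrow}&q_1&\overset{\gamma}{\longleftrightarrow}&q_2&\overset{\alpha}{\longleftrightarrow}&q_3&\cdots
\end{array}
\]
We call the two classes of $\pi=\alpha\vee\gamma$ the \emph{paths}, also when $n$ is finite.

A \emph{program} is a finite set of rules $e\le P$, where $P$ is an unknown and $e$ is a term in unknowns and the symbols $\alpha,\gamma,\varepsilon,\kappa$. A \emph{solution} on $\PP^d_n$ assigns equivalence relations to the unknowns so that all rules hold.

\subsection{From two colours to four}

\begin{lemma}\label{lem:colours}
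There is a program with one unknown $K$ whose least solution on every $\PP^2_n$ is $K=\kappa_4$.
\end{lemma}
\begin{proof}
The two elements of an $\alpha$-pair or a $\gamma$-pair have different colours. The following terms therefore have the stated classes in $\PP^2_n$:
\[
\begin{array}{l@{\qquad}l}
\delta_+=(\varepsilon\vee\alpha)\wedge\kappa&\{p_0,q_1\},\ \{q_0,p_1\}\\
\delta_-=(\varepsilon\vee\gamma)\wedge\kappa&\{p_0,q_{-1}\},\ \{q_0,p_{-1}\}\\
\eta_+=(\delta_+\vee\varepsilon)\wedge\alpha&\{p_0,p_1\},\ \{q_0,q_1\}\\
\eta_-=(\delta_-\vee\varepsilon)\wedge\gamma&\{p_0,p_{-1}\},\ \{q_0,q_{-1}\}\\
\delta_+\vee\eta_-&\{p_0,q_1,p_{-1}\},\ \{q_0,p_1,q_{-1}\}\\
\delta_-\vee\eta_+&\{p_0,q_{-1},p_1\},\ \{q_0,p_{-1},q_1\}\\
\chi=(\delta_+\vee\eta_-)\wedge(\delta_-\vee\eta_+)&\{p_{-1},q_1\},\ \{q_{-1},p_1\}.
\end{array}
\]
The relation $\pi\wedge\kappa$ divides each path by the parity of the index. So $\lambda=(\pi\wedge\kappa)\vee\varepsilon\vee\chi$ has two classes: all elements of even index, and all elements of odd index. The program is
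\[
\chi\le K,\qquad (K\vee\alpha)\wedge\lambda\le K,\qquad (K\vee\gamma)\wedge\lambda\le K.
\]

The relation $\kappa_4$ is a solution. It contains $\chi$. Its join with $\alpha$ or with $\gamma$ merges each even colour with one odd colour, and $\lambda$ separates these again.

Now let $K$ be any solution. If $K$ relates two elements whose indices have equal parity, then it relates their $\alpha$-partners and also their $\gamma$-partners. So both indices may be shifted by $1$ or by $-1$. Starting from $\chi$, we find that $K$ relates $p_m$ to $q_{m+2}$ and $q_m$ to $p_{m+2}$ for every $m$. These pairs generate $\kappa_4$.
\end{proof}

\subsection{Composing partial injections}

We now work in $\PP^4_n$. Let $I=\Z_{n/4}$, so that $I=\Z$ if $n=\infty$. For partial injections $f,g$ of $I$, let $f;g$ be their composition with $f$ applied first. Let $\id$ be the identity, $\suc$ the map $i\mapsto i+1$, and $o=\{(0,0)\}$. For distinct $j,k\in\{0,1,2\}$, let $f^{jk}$ be the equivalence relation with the classes
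\[
\{p_{4i+j},\,p_{4f(i)+k}\}\quad\text{and}\quad\{q_{4i+j},\,q_{4f(i)+k}\}\qquad(i\in\operatorname{dom}f).
\]
We write $[f]$ for $f^{01}$. Note that $f\subseteq g$ implies $[f]\le[g]$.

\begin{lemma}\label{lem:compose}
There are terms, independent of $n$, that denote the following in $\PP^4_n$:
\begin{enumerate}
\item[\rm(i)] the relation $\tau$ that divides each path by the index modulo $4$, and the relation $\delta$ with the classes $\{p_0,q_1\}$ and $\{q_0,p_1\}$;
\item[\rm(ii)] the relations $[o]$ and $[\suc]$;
\item[\rm(iii)] operations $\mathrm{comp}$ and $\mathrm{inv}$ such that $\mathrm{comp}([f],[g])=[f;g]$ and $\mathrm{inv}([f])=[f^{-1}]$ for all partial injections $f,g$ of $I$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $\tau=\pi\wedge\kappa$. The relation $\kappa\vee\alpha$ groups the colours as $\{0,1\},\{2,3\}$, and so separates every $\gamma$-pair. The relation $\kappa\vee\gamma$ groups them as $\{1,2\},\{3,0\}$, and so separates every $\alpha$-pair. This gives
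\[
\begin{array}{l@{\qquad}l}
\delta=(\varepsilon\vee\alpha)\wedge(\kappa\vee\gamma)&\{p_0,q_1\},\ \{q_0,p_1\}\\
\delta'=(\varepsilon\vee\gamma)\wedge(\kappa\vee\alpha)&\{p_0,q_{-1}\},\ \{q_0,p_{-1}\}\\
\eta=(\delta\vee\varepsilon)\wedge\alpha&\{p_0,p_1\},\ \{q_0,q_1\}\\
\eta'=(\delta'\vee\varepsilon)\wedge\gamma&\{p_{-1},p_0\},\ \{q_{-1},q_0\}.
\end{array}
\]
This proves (i), and $[o]=\eta$.

Let $\tau_{jk}=\tau_{kj}$ be obtained from $\tau$ by merging the residues $j$ and $k$ on each path. Then
\[
\tau_{01}=\tau\vee\eta,\qquad
\tau_{02}=(\kappa\vee\varepsilon)\wedge\pi,\qquad
\tau_{12}=(\tau_{01}\vee\tau_{02})\wedge(\tau\vee\gamma).
\]
Hence $\id^{01}=\alpha\wedge\tau_{01}$ and $\id^{12}=\gamma\wedge\tau_{12}$. On each path, $\gamma\wedge(\tau\vee\eta')$ pairs the indices $4i+3$ and $4i+4$. Its join with $\alpha$ has the index sets $\{4i+2,\dots,4i+5\}$ as classes. Therefore
\[
\suc^{20}=\bigl(\alpha\vee(\gamma\wedge(\tau\vee\eta'))\bigr)\wedge\tau_{02}.
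\]

Let $\{j,k,l\}=\{0,1,2\}$. Since $f$ and $g$ are partial injections, a class of $f^{jk}\vee g^{kl}$ contains at most one element of each residue. It contains the indices $4i+j$ and $4i'+l$ exactly when $g(f(i))=i'$. Thus
\begin{equation}\label{eq:compose}
(f^{jk}\vee g^{kl})\wedge\tau_{jl}=(f;g)^{jl}.
\end{equation}
This is a partition analogue of multiplication in a von Neumann frame, the device used in \cite{Her95}.

Equation \eqref{eq:compose} yields a term for $\id^{02}$, and $\id^{kj}=\id^{jk}$. Composing with identities on either side converts $f^{jk}$ into $f^{jl}$ or into $f^{lk}$. These steps connect all six superscripts, in the order $01,02,12,10,20,21$. So we obtain $[\suc]$ from $\suc^{20}$, and $[f^{-1}]=f^{10}$ from $[f]$. Finally, $[f;g]$ is obtained by converting $[g]$ into $g^{12}$, applying \eqref{eq:compose}, and converting $(f;g)^{02}$ into $(f;g)^{01}$.
\end{proof}

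\subsection{Simulation}

\begin{theorem}\label{thm:simulation}
Let $d\in\{2,4\}$. From a queue machine $\M$ one can compute a program with a distinguished unknown $H$ such that:
\begin{enumerate}
\item[\rm(a)] if $\M$ accepts, then $H$ relates $p_0$ and $q_0$ in every solution on $\PP^d_\infty$;
\item[\rm(b)] if $\M$ rejects, then for every sufficiently large finite multiple $n$ of $4$ there is a solution on $\PP^d_n$ in which $H$ does not relate $p_0$ and $q_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to treat $d=4$. For $d=2$, replace $\kappa$ by a new unknown $K$ in the program for $d=4$, and add the program of Lemma~\ref{lem:colours}. Then (a) carries over by monotonicity, and (b) by taking $K=\kappa_4$.

Let $x_0x_1\cdots$ be the letters that enter the queue during the run, beginning with the initial letter $x_0$. At time $i$ the machine is in a state $s_i$ and its queue is $x_i\cdots x_{j_i}$. Here $j_0=0$, and $j_i$ is strictly increasing because every step appends a letter. In particular, $i\le j_i$.

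Take an unknown $M_s$ for each state and an unknown $L_a$ for each letter. Consider the inclusions $o\subseteq M_{s_0}$ and $o\subseteq L_{x_0}$. For each transition $(s,a)\mapsto(s',w_1\cdots w_m)$, write $u$ for $L_a;M_s$ and add the inclusions
\begin{align*}
\suc^{-1};u;\suc^{m}&\subseteq M_{s'},\\
\suc^{-k};u^{-1};u;\suc^{k}&\subseteq L_{w_k}\qquad(1\le k\le m),
\end{align*}
where the exponents now denote powers. Translate all these inclusions into rules with the terms of Lemma~\ref{lem:compose}. Finally add the rule
\[
M_{\mathrm{acc}}\vee\tau\vee\delta\le H.
\]

(a) Take a solution on $\PP^4_\infty$. We claim that for every time $i$ of the run,
\[
M_{s_i}\ge[\{(i,j_i)\}]\qquad\text{and}\qquad L_{x_j}\ge[\{(j,j)\}]\quad\text{for } 0\le j\le j_i.
\]
For $i=0$ these are the two initial rules. Suppose the claim holds at a non-halting time $i$, and consider the transition for $(s_i,x_i)$. By monotonicity and Lemma~\ref{lem:compose}, the term for $u$ is at least $[\{(i,j_i)\}]$. The rules for this transition then give the claim for $i+1$. If the machine accepts at time $i$, we obtain
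\[
p_0\mathrel{\tau}p_{4i}\mathrel{M_{\mathrm{acc}}}p_{4j_i+1}\mathrel{\tau}p_1\mathrel{\delta}q_0,
\]
so $H$ relates $p_0$ and $q_0$.

(b) Suppose the machine rejects at time $i^*$, and let $n/4>j_{i^*}$. Then
\[
f_s=\{(i,j_i): i\le i^*,\ s_i=s\},\qquad g_a=\{(j,j): j\le j_{i^*},\ x_j=a\}
\]
are partial injections of $I$. The composition $g_a;f_s$ consists of the pairs $(i,j_i)$ for which the machine is in state $s$ with first letter $a$ at time $i$. So $f_s$ and $g_a$ satisfy the inclusions. By Lemma~\ref{lem:compose}, the relations $M_s=[f_s]$ and $L_a=[g_a]$ satisfy the corresponding rules. As $f_{\mathrm{acc}}$ is empty, we can take $H=\tau\vee\delta$. The $H$-class of $p_0$ consists of the elements $p_{4i}$ and $q_{4i+1}$, and so does not contain $q_0$.
\end{proof}

\section{Independence Atoms and Functional Dependencies}\label{sec:fd}

We now find the two paths inside a relation. The next lemma uses only two atoms to force the paths, while in its counterexamples every proper subset of $W$ is fully independent. This gap allows one construction to handle every non-hierarchical set.

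\subsection{Realizing the paths}

\begin{lemma}\label{lem:realize}
Let $W$ be a finite set of attributes, let $A,C\in W$ be distinct, and put $O=W\setminus\{A,C\}$. Let $Y,Y'$ be non-empty subsets of $O$, and put $X=O\setminus Y$ and $X'=O\setminus Y'$. From a queue machine $\M$ one can compute a set $\Sigma_\M$ of binary FDs and a unary FD $\sigma$, over $W$ and new attributes, such that:
\begin{enumerate}
\item[\rm(a)] if $\M$ accepts, then $\{AX\ind Y,\ CX'\ind Y'\}\cup\Sigma_\M\models\sigma$;
\item[\rm(b)] if $\M$ rejects, then for some integer $N$ there is a relation with $N^{|W|-1}$ tuples that satisfies $\Sigma_\M$, violates $\sigma$, and has projection $\Z_N^{|W|-1}$ on any $|W|-1$ attributes of $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $Y\cap Y'\neq\emptyset$, choose $B_1=B_2$ in this intersection and put $d=2$. Otherwise choose $B_1\in Y$ and $B_2\in Y'$ and put $d=4$. Let $O'=O\setminus\{B_1,B_2\}$. In both cases,
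\begin{equation}\label{eq:sides}
B_1\in Y\subseteq O'\cup\{B_1\},\qquad B_2\in Y'\subseteq O'\cup\{B_2\}.
\end{equation}
Take a new attribute $E$ and define the terms
\begin{align*}
\hat\alpha&=A\wedge(B_1\vee E)\wedge\bigwedge(O\setminus\{B_1\}),&\hat\varepsilon&=E,\\
\hat\gamma&=C\wedge(B_2\vee E)\wedge\bigwedge(O\setminus\{B_2\}),&\hat\kappa&=\bigwedge O,
\end{align*}
omitting empty meets. Substitute these terms for $\alpha,\gamma,\varepsilon,\kappa$ in the program of Theorem~\ref{thm:simulation}, and regard its unknowns as new attributes. Let $\Sigma_\M$ consist of the FDs that Lemma~\ref{lem:rules} gives for these rules, together with $E\to P$ for each $P\in O'$. Let $\sigma$ be $E\to H$.

\medskip\noindent\textbf{(a) The machine accepts.}
Let $r$ satisfy the premises, and let $t_0,t_1\in r$ agree on $E$. Then they also agree on $O'$.

Assign two bits $b_1(x),b_2(x)$ to each element $x$ of $\PP^d_\infty$ according to its colour. For $d=2$, the colours $0,1$ receive $00,11$. For $d=4$, the colours $0,1,2,3$ receive $00,10,11,01$. Thus $p_0$ receives $00$ and $q_0$ receives $11$. For $d=4$, crossing an $\alpha$-pair changes only $b_1$, and crossing a $\gamma$-pair changes only $b_2$.

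We construct a map $h\colon\PP^d_\infty\to r$ with the following invariant:
\begin{center}
$h(x)$ agrees with $t_0$ on $O'$, and with $t_{b_i(x)}$ on $B_i$ for $i=1,2$.
\end{center}
Put $h(p_0)=t_0$ and $h(q_0)=t_1$, and proceed outwards along both paths in both directions. Suppose $h(x)$ is defined and the next element $y$ is the $\alpha$-partner of $x$. By $AX\ind Y$, we can choose $h(y)$ to agree with $h(x)$ on $AX$ and with $t_{b_1(y)}$ on $Y$. By \eqref{eq:sides} this preserves the invariant. The tuples $h(x)$ and $h(y)$ agree on $A$ and on $O\setminus\{B_1\}$, and they are related by $B_1\vee E$ through $t_0$ and $t_1$. So they are $\hat\alpha$-related. A $\gamma$-partner is treated in the same way, using $CX'\ind Y'$ and $B_2$.

For an equivalence relation $\theta$ on $r$, let $h^*\theta=\{(x,y):h(x)\mathrel{\theta}h(y)\}$. We have shown that $\alpha\le h^*\hat\alpha$ and $\gamma\le h^*\hat\gamma$. Clearly $\varepsilon\le h^*\hat\varepsilon$, and the invariant gives $\kappa\le h^*\hat\kappa$. Moreover,
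\[
h^*\theta\wedge h^*\theta'=h^*(\theta\wedge\theta'),\qquad
h^*\theta\vee h^*\theta'\le h^*(\theta\vee\theta').
\]
Assign $h^*P$ to each unknown $P$. By induction, the value of a term on $\PP^d_\infty$ is then at most the pullback under $h$ of its value on $r$. Since the rules hold in $r$, this assignment is a solution. By Theorem~\ref{thm:simulation}(a), the tuples $t_0$ and $t_1$ agree on $H$.

\medskip\noindent\textbf{(b) The machine rejects.}
Let $N\ge8$ be a sufficiently large multiple of $4$. Choose a permutation $\psi$ of $\Z_N$ with $\psi(0)=0$, $\psi(1)=2$ and $\psi(2)=6$. Let $r$ consist of all $t\in\Z_N^W$ such that
\[
t(C)=t(A)+\psi\Bigl(\sum_{B\in\{B_1,B_2\}}t(B)\Bigr)+\sum_{P\in O'}t(P).
\]
The first sum has just one summand if $d=2$. For any values of all but one attribute, this equation has exactly one solution. Hence $r$ has the required size and projections.

Let $r_0$ be the set of tuples of $r$ that are $0$ on $O'$ and take values in $\{0,1\}$ on $B_1$ and $B_2$. We denote such a tuple by $(a;b)$, where $a$ is its $A$-value and $b$ lists its one or two $B$-values. Let $t_0\in r_0$ have $A=B_1=B_2=0$, and let $t_1\in r_0$ have $A=B_1=B_2=1$. Add a column $E$ on which $t_0$ and $t_1$ agree and no other two tuples agree.

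Now $B_i\vee E$ merges the values $0$ and $1$ of $B_i$ and nothing else. So $r_0$ is a union of classes of each of $\hat\alpha,\hat\gamma,\hat\varepsilon,\hat\kappa$. Each tuple of $r_0$ has exactly one $\hat\alpha$-partner, obtained by flipping $B_1$ and keeping $A$. It has exactly one $\hat\gamma$-partner, obtained by flipping $B_2$ and keeping $C$. Alternating between them gives
\begin{align*}
d=2:&\quad(a;0)\xrightarrow{\hat\alpha}(a;1)\xrightarrow{\hat\gamma}(a+2;0),\\
d=4:&\quad(a;00)\xrightarrow{\hat\alpha}(a;10)\xrightarrow{\hat\gamma}(a-4;11)\xrightarrow{\hat\alpha}(a-4;01)\xrightarrow{\hat\gamma}(a-2;00).
\end{align*}
Thus $r_0$ consists of two cycles of length $n=dN/2$. One contains $t_0$ and the tuples with even $A$-value. The other contains $t_1$ and the tuples with odd $A$-value. The relation $\hat\kappa$ groups the tuples of $r_0$ by their $B$-values. So $r_0$ with the four relations is isomorphic to $\PP^d_n$, with $t_0$ and $t_1$ corresponding to $p_0$ and $q_0$.

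Take the solution of Theorem~\ref{thm:simulation}(b) on $r_0$. Extend each unknown to $r$ by making $r\setminus r_0$ one additional class. By induction, the value of any term on $r$ has $r_0$ as a union of classes, and restricts on $r_0$ to its value in $\PP^d_n$. Hence all rules hold in $r$. Add the unknowns as columns, followed by the columns of Lemma~\ref{lem:rules}. The FDs $E\to P$ for $P\in O'$ also hold, and $t_0,t_1$ violate $E\to H$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}\label{thm:dichotomy}
Let $\Delta$ be a fixed finite set of IAs.
\begin{enumerate}
\item[\rm(1)] If $\Delta$ is hierarchical, then the finite and unrestricted implication problems for FD+$\Delta$ coincide and are decidable in polynomial time.
\item[\rm(2)] Otherwise the two problems differ and both are undecidable. No decidable set of instances contains all unrestricted implications and excludes all instances with a finite counterexample. This holds already for binary FDs as input premises and a unary FD as conclusion.
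\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) is Theorem~\ref{thm:tractable}. For (2), we map queue machines to instances so that acceptance gives an unrestricted implication and rejection gives a finite counterexample. New attributes are taken outside $R_0$. By Lemma~\ref{lem:obstruction} there are two cases.

\medskip\noindent\textbf{Obstruction (I).}
Since $W\setminus\{C\}$ and $W\setminus\{A\}$ are decomposable, $\Delta$ implies atoms $AX\ind Y$ and $CX'\ind Y'$ of the form required by Lemma~\ref{lem:realize}. If $\M$ accepts, then $\Delta\cup\Sigma_\M\models\sigma$.

If $\M$ rejects, take the relation of Lemma~\ref{lem:realize}(b) and add constant columns for $R_0\setminus W$. Consider an atom $U\ind U'$ of $\Delta$. If one side misses $W$, that side is constant and the atom holds. Otherwise $U\cap W$ and $U'\cap W$ are non-empty, and they are disjoint because $W\subseteq V$. Their union is a proper subset of $W$, because $W$ is indecomposable. On this subset all combinations of values occur equally often, so the atom holds again.

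\medskip\noindent\textbf{Obstruction (II).}
Name the vertices of the cycle $A,B,C,D$ so that its non-edges are $AB$ and $CD$. Then $\Delta$ implies $A\ind B$ and $C\ind D$. Together with the FD $D\to B$ it implies $C\ind B$. Apply Lemma~\ref{lem:realize} with $W=\{A,B,C\}$ and $Y=Y'=\{B\}$, and add $D\to B$ to $\Sigma_\M$. If $\M$ accepts, then $\sigma$ is implied.

If $\M$ rejects, take the relation of Lemma~\ref{lem:realize}(b). Let column $D$ be a copy of column $B$, and make the remaining attributes of $R_0$ constant. No edge of $G$ joins the two sides of an atom of $\Delta$. So the restriction of such an atom to $\{A,B,C,D\}$ has an empty side, or is $A\ind B$ or $C\ind D$ up to symmetry. All of these hold.

\medskip
In both cases a decidable separating set would separate the accepting from the rejecting machines. Hence there is none, and neither implication problem is decidable. Finally, unrestricted implication is recursively enumerable, as the dependencies are first-order sentences. So is the complement of finite implication. If the two problems coincided, they would therefore be decidable.
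\end{proof}

The set $\{A\ind B,\ C\ind B\}$ has obstruction (I), with $W=\{A,B,C\}$. We obtain the following answer to the question of \cite{HKL21}.

\begin{corollary}\label{cor:two}
Finite and unrestricted implication are undecidable for binary FDs together with the two unary atoms $A\ind B$ and $C\ind B$.
\end{corollary}

This is optimal in both parameters. With one atom, both problems are tractable by Theorem~\ref{thm:tractable}. With unary FDs they are tractable for any number of atoms \cite{HKL21}.

The dichotomy extends to probability distributions with finite or countable support. Such a distribution satisfies an FD if its support does. It satisfies $X\ind Y$ if $X$ and $Y$ are stochastically independent.

\begin{corollary}\label{cor:prob}
Fix a finite set $\Delta$ of IAs. Consider the problem whether $\Delta$ and a given set of FDs imply a given FD for all distributions with finite support. It is decidable in polynomial time if $\Delta$ is hierarchical, and undecidable otherwise. The same holds for countable support.
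\end{corollary}
\begin{proof}
If a distribution satisfies an IA, then so does its support. For FD conclusions, unrestricted relational implication therefore entails probabilistic implication. It remains to turn our counterexamples into distributions.

In Theorem~\ref{thm:tractable}, choose a vector of the cube uniformly at random. Since $G$ is the comparability graph of $\T$, the two sides of each atom of $\Delta$ are functions of disjoint sets of coordinates. Hence they are independent. In Theorem~\ref{thm:dichotomy}(2), choose a tuple uniformly at random. Every proper subset of $W$ then consists of independent uniform variables, and the verification of $\Delta$ applies unchanged.
\end{proof}

\section{Independence Atoms, Functional Dependencies and Unary Inclusion Dependencies}\label{sec:uind}

We now allow UINDs in the input. We use two results of Cosmadakis, Kanellakis and Vardi \cite{CKV90}. The first is that finite and unrestricted implication for FDs and UINDs are decidable in polynomial time. The second is the following special case of their theorem on embedded implicational dependencies; see also \cite{HKL21}.

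\begin{theorem}[\cite{CKV90}]\label{thm:ckv}
Let $\Gamma$ be a finite set of FDs and IAs, and let $J$ be a finite set of UINDs. Let $S$ be the least set of attributes that contains $A$ whenever $\Gamma\cup\{\emptyset\to S\}\models\emptyset\to A$, and whenever $A\subseteq B$ is in $J$ with $B\in S$. For unrestricted implication:
\begin{itemize}
\item $\Gamma\cup J$ implies an FD if and only if $\Gamma\cup\{\emptyset\to S\}$ does;
\item $\Gamma\cup J$ implies a UIND if and only if it follows by reflexivity and transitivity from $J\cup\{B\subseteq A:(A\subseteq B)\in J,\ B\in S\}$.
\end{itemize}
\end{theorem}

Call $\Delta$ \emph{trivial} if it is equivalent to a set of atoms of the form $A\ind A$. A trivial set is hierarchical, with a chain as its forest.

\begin{theorem}\label{thm:trichotomy}
Let $\Delta$ be a fixed finite set of IAs, and consider FD+UIND+$\Delta$.
\begin{enumerate}
\item[\rm(1)] If $\Delta$ is trivial, then finite and unrestricted implication are both decidable in polynomial time.
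\item[\rm(2)] If $\Delta$ is hierarchical and not trivial, then unrestricted implication is decidable in polynomial time and finite implication is undecidable. The latter holds already for binary FDs and one fixed UIND.
\item[\rm(3)] If $\Delta$ is not hierarchical, then both problems are undecidable.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (1) follows from \cite{CKV90}, since $A\ind A$ is equivalent to $\emptyset\to A$. Part (3) follows from Theorem~\ref{thm:dichotomy}.

For (2), the set $S$ of Theorem~\ref{thm:ckv} can be computed with polynomially many calls to the algorithm of Theorem~\ref{thm:tractable}. One further call, or a reachability test, then decides unrestricted implication.

We turn to finite implication. Since $\Delta$ is not trivial, one of its atoms has attributes $A,B\in V$ on opposite sides. Thus $\Delta\models A\ind B$. Take a new attribute $C$, and apply Lemma~\ref{lem:realize} with $W=\{A,B,C\}$ and $Y=Y'=\{B\}$. Put
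\[
\Sigma=\Sigma_\M\cup\{CB\to A,\ C\subseteq A\}.
\]
Every finite model $r$ of $\Delta\cup\Sigma$ satisfies
\[
|r(CB)|\ge|r(AB)|=|r(A)|\,|r(B)|\ge|r(C)|\,|r(B)|.
\]
So it satisfies $C\ind B$. Similar counting arguments appear in \cite{CKV90,HKL16}. If $\M$ accepts, Lemma~\ref{lem:realize}(a) now gives $\Delta\cup\Sigma\fmodels\sigma$.

If $\M$ rejects, take the relation of Lemma~\ref{lem:realize}(b). It has $N^2$ tuples and $N^2$ distinct values on $CB$, so it satisfies $CB\to A$. Columns $A$ and $C$ both have the value set $\Z_N$, so it satisfies $C\subseteq A$. Make all attributes of $R_0\setminus\{A,B\}$ constant. Each atom of $\Delta$ then has a constant side or amounts to $A\ind B$. We have obtained a finite counterexample, and recursive inseparability completes the proof.
\end{proof}

\begin{corollary}
For FDs together with the atom $A\ind B$ and the UIND $C\subseteq A$, unrestricted implication of FDs is decidable in polynomial time, and finite implication of FDs is undecidable. If either the atom or the UIND is dropped, both problems are decidable in polynomial time.
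\end{corollary}

\section{Conclusion and Outlook}\label{sec:conclusion}

A fixed set of independence atoms can be combined with arbitrary functional dependencies exactly when it is described by a forest. For such problems, decidability, polynomial-time decidability, and the agreement of finite and unrestricted implication are all equivalent. By Lemma~\ref{lem:recognize}, a reasoner can check the condition efficiently before it sees any functional dependency. With unary inclusion dependencies the boundary stays in place for unrestricted implication. For finite implication, the tractable class of \cite{CKV90} admits no non-trivial independence atom at all.

Our classification does not cover fixed sets of embedded multivalued dependencies, or of inclusion dependencies of higher arity. Theorem~\ref{thm:simulation} does not mention independence, so it is available for any constraints that force the two paths and admit their finite versions. It would be interesting to know for which of these wider classes a dichotomy holds.

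\end{document}
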